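\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,natbib,parskip}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\textnormal{Var}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Minimax Rates for Learning Smooth Populations\\ of Confounder-Adjusted Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Success rates of counties, hospitals or schools usually have to be adjusted for case mix before they can be compared. We study pointwise estimation of the $s$-smooth density of such adjusted rates across $n$ units. Unit $i$ supplies $t_i$ cases from each of two groups, with $d$ measured confounders. It has its own unknown $\beta$-smooth outcome regression and $\alpha$-smooth target covariate density. Its reference covariate density is also unknown, and is assumed bounded below with smoothness above $(s+1)d$. When the $t_i$ are all of order $n^\kappa$, we find the minimax rate up to constants, apart from at most one value of $\kappa$ where a logarithmic gap remains. The rate has four terms, two of which are absent for binomial mixtures. It equals the binomial mixture rate for every $\kappa$ if and only if $\alpha+\beta\ge(s+1)d/2$, a stronger requirement than the condition $\alpha+\beta\ge d/2$ for root-$t$ estimation within a unit. For arbitrary $t_1,\ldots,t_n$, we find the rate up to logarithmic factors. It shows that a few large units, holding a vanishing share of all cases, can improve the rate by a power of $n$. The same rates hold for the density of unit-level treatment effects on the treated.
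\end{abstract}

\section{Introduction}

Learning the distribution of success probabilities across many units, from a limited number of trials on each, is an old problem \citep{lord1969} with a well-developed modern theory \citep{tian2017,vinayak2019,ye2021}. \citet{lee2025} studied it for an $s$-smooth mixing density and unequal numbers of trials, and \citet{lee2026} then found the minimax rates in that model. With $n$ units and $t\asymp n^\kappa$ trials per unit, the pointwise rate is
\begin{equation}\label{eq:binomial}
n^{-\frac{s}{2s+1}}+(t\log n)^{-\frac s2}.
\end{equation}

The question that motivated \citet{lee2025} lies beyond this theory. They compared the conviction rates of appointed counsel and public defenders across Pennsylvania counties. The rates for appointed counsel were higher, but appointed counsel also appeared to handle more severe cases. To separate the two explanations one needs an \emph{adjusted} parameter, such as the rate that a county's public defenders would have on the case mix of its appointed counsel. The same need arises in hospital profiling, where it is usually met with parametric hierarchical models \citep{normand1997}. We ask how well a population of adjusted parameters can be learned when the adjustment is nonparametric and differs from unit to unit.

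For a single unit, the adjusted rate is a doubly robust functional. If its two nuisance functions have smoothness $\alpha$ and $\beta$ in dimension $d$, and the design is sufficiently regular, the minimax rate is
\begin{equation}\label{eq:single}
\sigma(t)\coloneqq\max\big\{t^{-\frac12},\,t^{-\frac{2a}{2a+1}}\big\},\qquad a\coloneqq\frac{\alpha+\beta}{d}
\end{equation}
\citep{robins2008,robins2009}. One might estimate each unit's parameter at this rate and then deconvolve \citep{carroll1988,fan1991,delaigle2008}. However, the errors have unknown, unit-specific biases that may depend on the parameter itself, so deconvolution theory does not apply. Minimax theory for heterogeneous effects \citep{kennedy2024,liu2026,hou2026} addresses a different target, namely a function of observed covariates in one population. To our knowledge, the rates for the present problem have not been derived.

We work in a model where each unit supplies two samples of equal size, and where the covariate density of the reference group is bounded below and has smoothness above $(s+1)d$. There are three main findings.

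First, for $t_i\asymp t=n^\kappa$ the minimax rate is
\begin{equation}\label{eq:rate}
n^{-\frac{s}{2s+1}}
+(nt^2)^{-\frac{s}{2s+3+(s+1)/a}}
+(t\log n)^{-\frac s2}
+\big\{t^{2a}(\log n)^{a+1}\big\}^{-\frac{s}{2a+1}}.
\end{equation}
This holds up to constants, except at one value of $\kappa$ when $a\le1/2$, where it holds up to a logarithmic factor (Theorem~\ref{thm:main}). The second and fourth terms are the cost of confounding. The second decreases polynomially in $n$. Thus units can pool information about confounding bias even though they share no nuisance function.

Second, \eqref{eq:rate} agrees with \eqref{eq:binomial} for every $\kappa$ if and only if $\alpha+\beta\ge(s+1)d/2$. For comparable $t_i$, we also find the number of trials that is necessary and sufficient for the oracle rate $n^{-s/(2s+1)}$ (Corollary~\ref{cor:oracle}).

Third, we determine the rate for every trial profile $(t_1,\ldots,t_n)$ up to logarithmic factors (Theorem~\ref{thm:het}). It is not a function of $n$ and the harmonic mean of the trials. A few large units can measure the fine-scale confounding that small units cannot resolve, and the two groups together can attain a rate that neither attains alone (Corollary~\ref{cor:two}).

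Several ingredients are borrowed. Truncated higher-order $U$-statistic corrections go back to \citet{robins2008}. Estimating each level of a telescoping sum with its own allocation of data is the idea of multilevel Monte Carlo \citep{giles2008}. Our variance lemma combines the decomposition of \citet{hoeffding1948} with the norm of \citet{bargmann1961}; see \citet{dynkin1983} for the link between symmetric statistics and Gaussian chaos, and \citet{stefanski1989} for complex noise in unbiased estimation. The lower bound uses the random-sign perturbations of \citet{birge1995} and \citet{robins2009}, together with an oscillating perturbation of the kind used in deconvolution \citep{fan1991}.

\subsection{Setup \& Notation}

Unit $i$ has a latent triple $(\mu_i,f_i,g_i)$, where $\mu_i:[0,1]^d\to[0,1]$ is a regression function and $f_i,g_i$ are densities on $[0,1]^d$. The triples are i.i.d.\ with an unknown law $\Pi$. Given its triple, unit $i$ produces two independent i.i.d.\ samples of fixed size $t_i\ge1$:
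\[
Z_{ij}\sim g_i,\quad Y_{ij}\mid Z_{ij}\sim\textnormal{Bernoulli}\{\mu_i(Z_{ij})\},
\qquad\text{and}\qquad W_{ij}\sim f_i,\qquad j=1,\ldots,t_i.
\]
Units are independent. We call the first sample the reference group (public defenders) and the second the target group (appointed counsel). The adjusted parameter is
\[
Q_i\coloneqq\int\mu_i(z)f_i(z)\,dz.
\]
Under consistency and no unmeasured confounding, $Q_i$ is the success rate that the target group's cases would have under the reference treatment. If $f_i=g_i$, then $\sum_jY_{ij}$ is $\textnormal{Bin}(t_i,Q_i)$ given the triple, as in \citet{lee2025}.

A function is \emph{$s$-smooth} if its derivatives of order less than $s$ are bounded by $L$, and those of the highest such order $k$ are H\"older continuous with exponent $s-k$ and constant $L$. Fix $s,\alpha,\beta>0$ and $\gamma>(s+1)d$. Let $\cP$ be the set of laws $\Pi$ under which
\begin{enumerate}
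\item $f_i$ is $\alpha$-smooth and $\mu_i$ is $\beta$-smooth almost surely,
\item $g_i$ is $\gamma$-smooth and $g_i\ge1/L$ almost surely, and
\item $Q_i$ has an $s$-smooth density $p$ on $[0,1]$.
\end{enumerate}
For a fixed $u\in(0,1)$, we study the minimax risk
\[
\cR\coloneqq\inf_{\widehat p}\sup_{\Pi\in\cP}\E|\widehat p(u)-p(u)|.
\]
Throughout, $n$ is sufficiently large and $L\ge L_0$, where $L_0\ge1$ depends only on $(u,s,\alpha,\beta,d)$. Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, may depend on $(u,s,\alpha,\beta,\gamma,d,L)$ and may change between lines. When we assume $t_i\asymp t$, this is meant uniformly in $i$, and constants may also depend on those in that relation and on $\kappa$.

We write $|\cdot|$ for the Euclidean norm and $\|X\|_q=(\E|X|^q)^{1/q}$ for a random vector $X$. Norms of functions are $\|\cdot\|_{L_2}$ and $\|\cdot\|_\infty$. With $a$ as in \eqref{eq:single}, put
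\[
D\coloneqq2s+3+\frac{s+1}{a},\qquad
\omega\coloneqq\frac{\min(\alpha,\beta)}{\alpha+\beta},\qquad
V(b,t)\coloneqq b^2+\frac{b^{2\omega}}{t}+\frac{b^{-1/a}}{t^2}.
\]
To interpret $V$, consider the covariate resolution whose contribution to $Q_i$ is at most of order $b$. Then $V(b,t)$ bounds the order of the second moment of an unbiased estimate of that contribution from $t$ trials.

\paragraph{Paper outline.} Section~\ref{sec:theory} constructs the estimator and states the lower bound and the minimax rates. Section~\ref{sec:effects} treats unit-level treatment effects, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendix.

\section{Main Theoretical Results}\label{sec:theory}

\subsection{Error Bounds for a Multilevel Estimator}

Our estimator uses $U$-statistics whose order grows like a power of $n$. The following lemma controls all their Hoeffding components at once.

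Consider finitely many independent samples, the $l$-th consisting of $n_l$ i.i.d.\ bounded random vectors with mean $\theta_l$ and covariance $\Sigma_l$. Let $F$ be a real polynomial in $\theta=(\theta_l)$. Define its unbiased estimator $\widehat F$ monomial by monomial and sample by sample: a product of $m$ coordinates of $\theta_l$ is replaced by the average of the corresponding products over $m$ distinct observations.

\begin{lemma}[Complex Gaussian bound]\label{lem:gauss}
Assume that $F$ has degree at most $n_l/2$ in $\theta_l$ for each $l$. Let $\zeta_l=(G_l+\ii G_l')/\sqrt{n_l}$, where the vectors $G_l,G_l'\sim N(0,\Sigma_l)$ are all independent. Then
\[
\E\widehat F^2\le\E|F(\theta+\zeta)|^2.
\]
\end{lemma}

To use the lemma, we approximate a kernel evaluated at $Q_i$ by a polynomial in means of observable quantities. Fix a small bandwidth $h$, put $J\coloneqq\log(1/h)$, and drop the index $i$.

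\paragraph{A polynomial kernel.} Let $K_0(y)=(2\pi)^{-1}\int\chi(\xi)e^{\ii\xi y}d\xi$, where $\chi$ is real, even, infinitely differentiable, supported in $[-1,1]$, and equal to $1$ near $0$. Let $K$ be the Taylor polynomial at $u$, of degree $m_K\coloneqq\lceil4/h\rceil$, of the function $q\mapsto h^{-1}K_0\{(q-u)/h\}$.

\paragraph{A multilevel expansion of $Q$.} Let $P_j$ be the $L_2$ projection onto piecewise polynomials of degree at most $\lceil\max(\alpha,\beta,\gamma)\rceil$ on the dyadic cubes of side $2^{-j}$. Put $b_j\coloneqq2^{-j(\alpha+\beta)}$. Let $j_1$ be the largest integer with $b_{j_1}\ge h^{s+1}$, and $j_g$ the smallest with $2^{-j_g\gamma}\le h^{s+1}$. We approximate $1/g$ by
\[
w\coloneqq U(P_{j_g}g),\qquad
U(y)\coloneqq\frac1{2L}\sum_{l=0}^{m_g}\Big(1-\frac y{2L}\Big)^l,\qquad
m_g\coloneqq\lceil4L^2(s+1)J\rceil.
\]
Choose a base level $j_0<j_1$ and write $\rho\coloneqq b_{j_0}/h$. Define
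\[
\Delta_0\coloneqq\int\mu gw\,P_{j_0}f,\qquad
\Delta_r\coloneqq\int\mu gw\,(P_{j_0+r}-P_{j_0+r-1})f\quad(1\le r\le j_1-j_0),
\]
and $\Delta_r\coloneqq0$ for larger $r$. Expanding $K$ about $\Delta_0$ and grouping terms by total level gives $K(\sum_r\Delta_r)=\sum_{r\ge0}F_r$, where
\begin{equation}\label{eq:Fr}
F_0\coloneqq K(\Delta_0),\qquad
F_r\coloneqq\sum_{m=1}^{m_K}\frac{K^{(m)}(\Delta_0)}{m!}
\sum_{\substack{r_1+\cdots+r_m=r\\ r_1,\ldots,r_m\ge1}}\Delta_{r_1}\cdots\Delta_{r_m}.
\end{equation}

\paragraph{Pooling level by level.} Each $\Delta_r$ is a polynomial in three finite mean vectors. The vector $\theta_1$ lists $\int\varphi g$ over a basis of the range of $P_{j_g}$. The vector $\theta_3$ lists $\int\varphi f$ over a basis of the range of $P_{j_1}$. The vector $\theta_2$ lists $\int\varphi\mu g$ over a basis of the span of all products of one function in the range of $P_{j_1}$ with at most $m_g$ functions in the range of $P_{j_g}$.

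We use $\varphi(Z)$ on one half of the reference sample for $\theta_1$, $Y\varphi(Z)$ on the other half for $\theta_2$, and $\varphi(W)$ for $\theta_3$. This gives an estimator $\widehat F_{ri}$ that is unbiased for unit $i$'s value of $F_r$. For a nonempty set of units $\cI$ and an integer $T'\ge0$, put $T\coloneqq j_1-j_0+T'$ and
\begin{equation}\label{eq:est}
\widehat p(u)\coloneqq\frac1{|\cI|}\sum_{i\in\cI}\widehat F_{0i}
+\sum_{r=1}^T\frac{\sum_{i\in\cI}\widehat F_{ri}/V(b_{j_0+r},t_i)}{\sum_{i\in\cI}1/V(b_{j_0+r},t_i)}.
\end{equation}

\begin{proposition}\label{prop:upper}
Let $t_{\min}=\min_{i\in\cI}t_i$, and define
\[
x\coloneqq\frac1{t_{\min}h^2},\qquad v\coloneqq\frac{\rho^{-1/a}}{t_{\min}^2h^{2+1/a}}.
\]
There is a constant $h_0>0$ such that the following holds. Assume that $h\le h_0$, $J^{-2}\le\rho\le J$, $T'\le J$ and $x\le J$. Then, for every $\Pi\in\cP$,
\begin{align}
|\E\widehat p(u)-p(u)|&\le Ch^s\big\{1+2^{-(\alpha+\beta)T'}e^{C\sqrt{\rho J}}\big\},\label{eq:bias}\\
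[\var\{\widehat p(u)\}]^{1/2}&\le\frac{C\cA}{\sqrt h}
\Bigg[|\cI|^{-1/2}+\sum_{r=1}^T\bigg\{\sum_{i\in\cI}\frac{h^2}{V(b_{j_0+r},t_i)}\bigg\}^{-1/2}\Bigg],\label{eq:sd}
\end{align}
where $\cA\coloneqq\exp[C\{x+v+\sqrt{\rho J}+(vJ^2)^{1/3}\}]$.
\end{proposition}

The estimator may use covariate resolutions far finer than any single unit could support. Truncation by total level keeps the variance under control, because it excludes products of several very fine, and hence very noisy, components.

\subsection{A Lower Bound for All Trial Counts at Once}

With unequal trials, the same pair of hypotheses must be hard to distinguish for units of every size.

\begin{proposition}\label{prop:lower}
Assume that $h\le(\log n)^{-(2a+3)}$ and $h^{s+1}\le b\le h$. There are $\Pi_0,\Pi_1\in\cP$, with $g_i\equiv1$ and mixing densities $p_0,p_1$, such that $|p_1(u)-p_0(u)|\ge ch^s$. For every $t\ge1$, the chi-squared divergence between the induced laws of a unit with $t$ trials satisfies
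\begin{equation}\label{eq:chi}
\chi_t^2\le\frac Cn+\frac{Ch^{2s+3}}{V(b,t)}\,e^{-c/(th^2)}\,
\mathbf 1\big\{t^2h^{2+1/a}(\log n)^{1+1/a}>c\big\}.
\end{equation}
Consequently, $\cR\gtrsim h^s$ whenever $\sum_i\chi^2_{t_i}\lesssim1$.
\end{proposition}

The construction writes $Q_i$ as a sum of three parts. The first is a coarse component that gives $Q_i$ a smooth density. The second is rough confounding that blurs $Q_i$ for small units. The third is a shift of order $\pm b$, hidden at a finer covariate resolution. The hypotheses differ only in how the sign of the shift depends on the other two parts. Since $g_i\equiv1$, all our lower bounds remain valid when the reference densities are known.

\subsection{Minimax Rates for Comparable Trials}

Define
\[
\kappa_0\coloneqq\frac{2a+1}{2\{(2s+1)a+s\}},\qquad
\kappa_1\coloneqq\frac1{2s+1}\max\Big\{2,\ 1+\frac{s+1}{2a}\Big\}.
\]

\begin{theorem}\label{thm:main}
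Assume that
\begin{enumerate}
\item $t_i\asymp t\coloneqq n^\kappa$ for a fixed $\kappa>0$, and
\item $a>1/2$ or $\kappa\ne\kappa_0$.
\end{enumerate}
Then
\[
\cR\asymp n^{-\frac s{2s+1}}+(nt^2)^{-\frac sD}+(t\log n)^{-\frac s2}
+\big\{t^{2a}(\log n)^{a+1}\big\}^{-\frac s{2a+1}},
\]
and a suitably tuned estimator \eqref{eq:est} attains this rate. Without condition 2, the lower bound still holds, and the upper bound holds with an extra factor $(\log n)^{\max(s,1/2)}$.
\end{theorem}

Each of the four terms dominates in some regime. The first dominates when $\kappa\ge\kappa_1$. For smaller $\kappa$, the dominant term is as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Nuisance smoothness & Few trials & Intermediate trials\\
\midrule
$a\ge(s+1)/2$ & third, for $\kappa<\kappa_1$ & no such regime\\
$1/2\le a<(s+1)/2$ & third, for $\kappa<2/(D-4)$ & second, for $2/(D-4)<\kappa<\kappa_1$\\
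$a<1/2$ & fourth, for $\kappa<\kappa_0$ & second, for $\kappa_0<\kappa<\kappa_1$\\
\bottomrule
\end{tabular}
\end{center}

The exponent $D$ has a simple interpretation. Displacing the $Q_i$ by about $b$ within a window of width $h$ changes their density by about $b/h$. To reach accuracy $h^s$, confounding must therefore be removed down to $b=h^{s+1}$, which takes about $k=h^{-(s+1)/a}$ basis functions. The correction has variance $k/t^2$ per unit and is multiplied by the derivative of the kernel. The pooled variance is $k/(nt^2h^3)$, which equals $h^{2s}$ when $nt^2h^D=1$.

\subsection{Oracle Minimax Estimation}

If the $Q_i$ were observed, the rate would be $n^{-s/(2s+1)}$. In the binomial model, this oracle rate needs $t\gtrsim n^{2/(2s+1)}$ \citep{lee2026}. The next result gives the requirement under confounding, with no logarithmic gap.

\begin{corollary}\label{cor:oracle}
Assume that $t_i\asymp t$, where $t=t(n)$ is any sequence. Then $\cR\lesssim n^{-s/(2s+1)}$ if and only if $t\gtrsim n^{\kappa_1}$. Furthermore, $\cR$ has the binomial order \eqref{eq:binomial} along $t=n^\kappa$ for every $\kappa>0$ if and only if
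\[
\alpha+\beta\ge\frac{(s+1)d}2.
\]
\end{corollary}

When $d/2\le\alpha+\beta<(s+1)d/2$, the single-unit rate \eqref{eq:single} is $t^{-1/2}$, just as for a binomial proportion. The population is nevertheless polynomially harder to learn over a range of $\kappa$.

\subsection{Arbitrary Trial Heterogeneity}

Define the effective number of units at bandwidth $h\in(0,1]$, and the critical bandwidth, by
\[
N(h)\coloneqq\min_{h^{s+1}\le b\le h}\ \sum_{i:\,\sigma(t_i)\le h}\frac{h^2}{V(b,t_i)},
\qquad
h_*\coloneqq\inf\{h\in(0,1]:h^{2s+1}N(h)\ge1\}.
\]
We set $h_*=1$ if the last set is empty.

\begin{theorem}\label{thm:het}
Uniformly over all $t_1,\ldots,t_n\ge1$,
\[
h_*^s\,(\log n)^{-s(2a+3)}\lesssim\cR\lesssim h_*^s\,(\log n)^{\max(s,1/2)}.
\]
\end{theorem}

A unit contributes to $N(h)$ only if it can locate its own $Q_i$ to within $h$. The minimum over $b$ selects the scale of confounding about which these units are jointly least informative. At fine scales a large unit counts for up to $h^2/b^2$ units, because the correction it measures is small and so varies little across units.

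\begin{corollary}\label{cor:two}
Let $s=d=2$ and $\alpha=\beta=1$. If every unit has $\lceil n^{2/5}\rceil$ trials, then $\cR\asymp n^{-9/25}$. If $\lceil n^{3/5}\rceil$ of the units are enlarged to $\lceil n^{7/10}\rceil$ trials, then $\cR\lesssim n^{-2/5}(\log n)^2$.
\end{corollary}

The enlarged units hold a fraction of order $n^{-1/10}$ of all cases. The harmonic mean, the arithmetic mean and every fixed interior quantile of the trial counts are asymptotically unchanged. Used alone, the large units could not beat $n^{-6/25}$, even if their $Q_i$ were observed exactly. Used with the others, they restore the oracle rate up to logarithms.

\section{Smooth Populations of Treatment Effects}\label{sec:effects}

Suppose now that the target sample consists of i.i.d.\ pairs $(W_{ij},Y'_{ij})$ with binary outcomes. Their regression function $\mu_i'$ is part of the unit's latent state, and need not be smooth. Define
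\[
\tau_i\coloneqq\int(\mu_i'-\mu_i)f_i.
\]
Under the causal assumptions above, $\tau_i$ is the effect on the treated in unit $i$. In the motivating example, it is the excess conviction rate of appointed counsel over public defenders on the same cases.

\begin{corollary}\label{cor:effects}
Replace condition 3 in the definition of $\cP$ by the assumption that $\tau_i$ has an $s$-smooth density on $[-1,1]$. Then Theorems~\ref{thm:main} and~\ref{thm:het} and Corollaries~\ref{cor:oracle} and~\ref{cor:two} hold for estimating that density at any fixed $u\in(-1,1)$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

We have characterized the cost of adjusting a smooth population of parameters for measured, unit-specific confounding. The cost depends jointly on the smoothness of the population and of the nuisance functions. Corollary~\ref{cor:two} also bears on study design, since sampling a few units deeply can remove nearly all of this cost.

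Several questions remain open. Our bounds differ by logarithmic factors for general trial profiles, and at $\kappa=\kappa_0$ when $a\le1/2$. We do not claim that $\gamma>(s+1)d$ is necessary, and rougher reference densities may change the rates. Finally, the estimator uses the smoothness indices and $U$-statistics of growing order. We have not addressed adaptation, inference or efficient computation.

\appendix
\section{Proof of Main Results}

\subsection{Proof of Lemma~\ref{lem:gauss}}

\begin{proof}
The statistic $\widehat F$ is symmetric within samples and affine in each observation. It equals $F(y)$ when all observations of sample $l$ equal $y_l$, for every $l$. By polarization, these properties determine it, so the construction commutes with affine substitutions. Write each observation as $\theta_l+H_lS$, where $H_lH_l^\top=\Sigma_l$ and $S$ is centered with identity covariance. We may thus assume $\theta_l=0$ and $\Sigma_l=I$.

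Consider one sample of size $n_1$, and monomials $y^{\mathbf k}$ and $y^{\mathbf k'}$. Expand the product of their estimators. A term has nonzero mean only if both factors use the same observations, and the same coordinate of each. Hence estimators of distinct monomials are orthogonal. If $y^{\mathbf k}$ has degree $m\le n_1/2$, its estimator has second moment
\[
\frac{\mathbf k!}{n_1(n_1-1)\cdots(n_1-m+1)}\le\mathbf k!\Big(\frac2{n_1}\Big)^m=\E|\zeta_1^{\mathbf k}|^2.
\]
Distinct monomials in $\zeta_1$ are also orthogonal, since its coordinates are independent and rotation invariant. Both sets of relations factor across independent samples. Summing over the monomials of $F$ proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

We take $h_0$ sufficiently small. We will use the elementary inequalities
\begin{equation}\label{eq:elem}
(l+1)^l\le e^ll!,\qquad
\sum_{l\ge0}\frac{y^l}{\sqrt{l!}}\le\sqrt2\,e^{y^2},\qquad
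\sum_{l\ge0}\frac{y^l}{(l!)^k}\le e^{ky^{1/k}}\quad(y\ge0,\ k\ge1).
\end{equation}
Note also that the inner sum in \eqref{eq:Fr} has at most $r^{m-1}/(m-1)!$ terms.

\paragraph{Step 1: the kernel.}
The Fourier representation gives $|K_0^{(m)}|\le C$ for all $m\ge0$. Two integrations by parts give $|K_0^{(m)}(y)|\le C2^m(1+|y|)^{-2}$. For $m\le m_K$ and $|y|\le1/h$, the $m$-th derivative of the Taylor remainder of $K_0$ is at most
\[
C\sum_{l>m_K-m}\frac{h^{-l}}{l!}\le C2^{m-m_K}e^{2/h}\le C2^me^{-1/(2h)}.
\]
Put $\Phi(q)=h^{-1}(1+|q-u|/h)^{-2}$. It follows that $|K^{(m)}(q)|\le C(2/h)^m\Phi(q)$ for all $q\in[0,1]$ and $m\ge0$. Expanding about $Q$ gives, for every complex $z$,
\begin{equation}\label{eq:Kz}
|K^{(m)}(z)|\le C\Big(\frac2h\Big)^m\Phi(Q)\sum_{l=0}^{m_K}\frac{(2|z-Q|/h)^l}{l!}.
\end{equation}
Since $p\le L$, we have $\E\Phi(Q)\le C$ and $\E\Phi(Q)^2\le C/h$. The function $K_0$ decays faster than any power, integrates to one, and has vanishing moments of all positive orders. As $u$ is an interior point, Taylor expansion of $p$ and the remainder bound above give
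\begin{equation}\label{eq:kbias}
|\E K(Q)-p(u)|\le Ch^s.
\end{equation}

\paragraph{Step 2: the bias.}
The $P_j$ are uniformly bounded in sup norm and reproduce polynomials on each cube. Their sup-norm errors for $f$, $\mu$ and $g$ are therefore at most $C2^{-j\alpha}$, $C2^{-j\beta}$ and $C2^{-j\gamma}$. In particular, $1/(2L)\le P_{j_g}g\le2L$. Since $1-yU(y)=\{1-y/(2L)\}^{m_g+1}$, we obtain $\|gw-1\|_\infty\le Ch^{s+1}$. The identity $\int\mu(f-P_jf)=\int(\mu-P_j\mu)(f-P_jf)$ now gives
\begin{equation}\label{eq:approx}
|\Delta_0-Q|\le C\rho h,\qquad\Big|\sum_{r\ge0}\Delta_r-Q\Big|\le Ch^{s+1}.
\end{equation}
For $j=j_0+r\le j_1$, write $\Delta_r=A^\top B$. Here $A$ and $B$ are the coefficient vectors of $\mu gw$ and $f$ in an orthonormal basis of the range of $P_j-P_{j-1}$, or of $P_{j_0}$ if $r=0$. Their length is $k\le C2^{jd}=Cb_j^{-1/a}$. For $r=0$, we have $|A|+|B|\le C$. For $r\ge1$, since $h^{s+1}\le b_j\le2^{-j\beta}$,
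\begin{equation}\label{eq:AB}
|A|\le C2^{-j\beta},\qquad|B|\le C2^{-j\alpha},\qquad|\Delta_r|\le Cb_j=C\rho h2^{-r(\alpha+\beta)}.
\end{equation}
By Step 1 and \eqref{eq:approx}, $|K(\sum_r\Delta_r)-K(Q)|\le Ch^s\Phi(Q)$. Together with \eqref{eq:kbias}, this yields $|\sum_{r\ge0}\E F_r-p(u)|\le Ch^s$. For $r\ge1$, \eqref{eq:Kz} and \eqref{eq:AB} give
\[
\E|F_r|\le Ce^{C\rho}2^{-r(\alpha+\beta)}\sum_{m\ge1}\frac{(C\rho)^mr^{m-1}}{m!(m-1)!}
\le C\frac{b_{j_0+r}}he^{C\rho+C\sqrt{\rho r}}.
\]
Sum over $r=T+l$ with $l\ge1$. Use $\sqrt{\rho r}\le\sqrt{\rho T}+\sqrt{\rho l}$ and $C\sqrt{\rho l}\le\tfrac12l(\alpha+\beta)\log2+C'\rho$. Since $T\le CJ$ and $\rho\le J$, we get
\[
\sum_{r>T}\E|F_r|\le C\frac{b_{j_0+T}}he^{C\sqrt{\rho J}}.
\]
As $b_{j_0+T}\asymp h^{s+1}2^{-(\alpha+\beta)T'}$ and $\E\widehat p(u)=\sum_{r\le T}\E F_r$, this proves \eqref{eq:bias}.

\paragraph{Step 3: complex perturbation of the levels.}
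Fix a unit in $\cI$ with $t$ trials and condition on its triple. Each $F_r$ has degree at most $m_Km_g\le CJ/h$ in each mean vector, while $t\ge1/(Jh^2)$. Thus $\widehat F_r$ is well defined and Lemma~\ref{lem:gauss} applies. A superscript $\zeta$ denotes evaluation at $\theta+\zeta$. We regard $\zeta_1,\zeta_2,\zeta_3$ as independent complex-linear Gaussian functionals on the three function spaces. Since $f,g\le L$, they satisfy $\E|\zeta_l(\varphi)|^2\le C\|\varphi\|_{L_2}^2/t$.

We have $w^\zeta=U(P_{j_g}g+\varepsilon)$, where $\varepsilon=\sum_\ell\zeta_1(\varphi_\ell)\varphi_\ell$ and $(\varphi_\ell)$ is an orthonormal basis of the range of $P_{j_g}$. Choose each basis function to be supported on one cube. Then $\|\varepsilon\|_\infty\le C2^{j_gd/2}\max_\ell|\zeta_1(\varphi_\ell)|$. The number $\bar q=4m_Km_g$ exceeds the logarithm of the number of basis functions, so
\[
\big\|\,\|\varepsilon\|_\infty\big\|_{\bar q}\le C2^{j_gd/2}\sqrt{\bar q/t}
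\le CJh^{\{1-(s+1)d/\gamma\}/2}\le\frac1{8L^2}.
\]
This is where $\gamma>(s+1)d$ is used. Let $\Omega=\|U(P_{j_g}g+\varepsilon)\|_\infty+\|U'(P_{j_g}g+\varepsilon)\|_\infty$. Then
\[
\Omega\le2\sum_{l=0}^{m_g}(l+1)\Big(1-\frac1{4L^2}+\|\varepsilon\|_\infty\Big)^l,
\]
and Minkowski's inequality gives $\|\Omega\|_{4m_K}\le C$.

Now let $\varphi_1,\ldots,\varphi_k$ be any real orthonormal functions in the range of $P_{j_1}$, and put $A_\ell=\int\mu gw\varphi_\ell$. We claim that
\begin{equation}\label{eq:Aclaim}
\|A^\zeta-A\|_q\le C\sqrt{(k+q)/t},\qquad2\le q\le4m_K.
\end{equation}
Write $A^\zeta-A=A'+A''$, where $A'_\ell=\int\mu g(w^\zeta-w)\varphi_\ell$ and $A''_\ell=\zeta_2(w^\zeta\varphi_\ell)$. Given $\zeta_1$, the vector $A''$ is centered Gaussian, and its covariance has operator norm at most $C\Omega^2/t$. Hence $\|A''\|_q\le C\sqrt{(k+q)/t}$.

For $A'$ we use the Gaussian inequality of \citet[Theorem 2.2]{pisier1986}. For a standard normal vector $G$, a locally Lipschitz real function $H$ of polynomial growth, and $q\ge2$, it gives
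\[
\|H(G)-\E H(G)\|_q\le C\sqrt q\,\|\nabla H(G)\|_q
\]
with a universal constant. The vector $A'$ is a polynomial in $\zeta_1$ without constant term, so it has mean zero by rotation invariance. The map from the standard normal variables generating $\zeta_1$ to $\varepsilon\in L_2$ has norm at most $C/\sqrt t$. By the chain rule and Bessel's inequality, the derivative of $A'$ in those variables has operator norm at most $C\Omega/\sqrt t$. Applying the inequality with $q=2$ to the real and imaginary parts of each coordinate gives $\E|A'|^2\le Ck/t$. Applying it to $|A'|$ then completes the proof of \eqref{eq:Aclaim}.

With $A$ and $B$ as in Step 2,
\[
\Delta_r^\zeta-\Delta_r=(A^\zeta-A)^\top B+(A^\zeta)^\top(B^\zeta-B).
\]
For the first term, if $B\ne0$, apply \eqref{eq:Aclaim} to the single function $\sum_\ell B_\ell\varphi_\ell/|B|$. Given $(\zeta_1,\zeta_2)$, the second term is centered Gaussian with variance at most $C|A^\zeta|^2/t$. Therefore
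\begin{equation}\label{eq:level}
\|\Delta_r^\zeta-\Delta_r\|_q\le C\sqrt{\frac qt}\bigg(|A|+|B|+\sqrt{\frac{k+q}t}\bigg),\qquad2\le q\le4m_K.
\end{equation}

\paragraph{Step 4: the variance.}
Since $4m_K\le t$, \eqref{eq:approx} and \eqref{eq:level} give $\|\Delta_0^\zeta-Q\|_q\le Ch\{\rho+\sqrt{q(x+v)}\}$. Use this with $q=4l$ in \eqref{eq:Kz}, and sum using \eqref{eq:elem}. This yields
\begin{equation}\label{eq:K4}
\|K^{(m)}(\Delta_0^\zeta)\|_4\le C(2/h)^m\Phi(Q)e^{C(\rho+x+v)}.
\end{equation}
For $r\ge1$ and $1\le m\le m_K$, \eqref{eq:AB} and \eqref{eq:level} give $\|\Delta_r^\zeta\|_{4m}\le Ch\,e_m(r)$, where
\[
e_m(r)\coloneqq\frac1h\bigg\{b_{j_0+r}+\sqrt m\bigg(\frac{b_{j_0+r}^\omega}{\sqrt t}+\frac{b_{j_0+r}^{-1/(2a)}}t\bigg)+\frac mt\bigg\},\qquad r\ge0.
\]
This is a positive sum of exponentials in $r$, so it is log-convex. Hence
\[
e_m(r_1)\cdots e_m(r_m)\le e_m(0)^{m-1}e_m(r_1+\cdots+r_m).
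\]
Moreover, $e_m(r)\le4mV(b_{j_0+r},t)^{1/2}/h$, and for $h\le h_0$,
\[
e_m(0)\le\rho+\sqrt m\big\{\sqrt v+(\rho h)^\omega\sqrt x+\sqrt{m_K}\,xh\big\}\le\rho+\sqrt m\,(\sqrt v+1/J).
\]
Apply H\"older's inequality to each term of \eqref{eq:Fr}, with exponent $4$ for the kernel factor and $4m$ for each of the others. Writing $l=m-1$, we get
\[
\|F_r^\zeta\|_2\le C\Phi(Q)e^{C(\rho+x+v)}\frac{V(b_{j_0+r},t)^{1/2}}h
\sum_{l\ge0}\frac{(Cr)^l}{(l!)^2}\big\{\rho+\sqrt{l+1}\,(\sqrt v+1/J)\big\}^l.
\]
For $r\le T\le CJ$, \eqref{eq:elem} bounds the series by
\[
\sum_{l\ge0}\frac{(C\rho J)^l}{(l!)^2}+\sum_{l\ge0}\frac{\{C(J\sqrt v+1)\}^l}{(l!)^{3/2}}
\le C\exp\big\{C\sqrt{\rho J}+C(vJ^2)^{1/3}\big\}.
\]
Now apply Lemma~\ref{lem:gauss} and average over the triple, using \eqref{eq:K4} for $r=0$. We obtain
\[
\E\widehat F_{0i}^2\le\frac{C\cA^2}h,\qquad
\E\widehat F_{ri}^2\le\frac{C\cA^2V(b_{j_0+r},t_i)}{h^3}\quad(1\le r\le T).
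\]
Independence across units and the triangle inequality across levels give \eqref{eq:sd}. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $\psi(z)=\exp(\ii z-\sqrt{1-\ii z})$, with the principal square root. It is analytic and bounded on $\operatorname{Im}z>-1/2$. Since $\operatorname{Re}\sqrt z\ge\sqrt{|z|/2}$ when $\operatorname{Re}z\ge0$,
\begin{equation}\label{eq:psi}
|\psi(z)|\le\exp\big(-\operatorname{Im}z-\sqrt{|\operatorname{Re}z|/2}\big),\qquad\operatorname{Im}z\ge0.
\end{equation}
On the real line put $\phi=\operatorname{Im}\psi$. Then $|\phi|\le1$, every derivative of $\phi$ is bounded, and $\phi'(0)=3/(2e)>1/2$. Choose $c_1>0$ such that $\phi'\ge1/2$ on $[-c_1,c_1]$. We first bound posterior means of $\psi$.

\begin{lemma}\label{lem:contour}
Let $\vartheta$ have density proportional to $(1-\vartheta^2)^M\prod_k(1+\vartheta\ell_k)$ on $[-1,1]$. Assume that $M$ is a positive integer, the product is finite, and $\ell_k\in[-1/2,1/2]$. Put $I=M+1+\sum_k\ell_k^2$. Then, for real $z_0$ and $A,y>0$,
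\[
|\E\psi(z_0+A\vartheta)|\le e^{2y^2I}\,\E\exp\big\{-Ay(1-\vartheta^2)-\sqrt{|z_0+A\vartheta|/2}\big\}.
\]
\end{lemma}

\begin{proof}
The density is a polynomial. By Cauchy's theorem, we may integrate along $z=\vartheta+\ii y(1-\vartheta^2)$, which has the same endpoints as $[-1,1]$. On this path, $|dz/d\vartheta|\le e^{2y^2}$ and
\begin{align*}
|1-z^2|&=(1-\vartheta^2)\,|1-\ii y(1+\vartheta)|\,|1+\ii y(1-\vartheta)|\le(1-\vartheta^2)e^{2y^2},\\
|1+z\ell_k|&\le(1+\vartheta\ell_k)(1+4y^2\ell_k^2)^{1/2}\le(1+\vartheta\ell_k)e^{2y^2\ell_k^2}.
\end{align*}
Combine these bounds with \eqref{eq:psi}.
\end{proof}

\paragraph{Step 1: construction.}
Take cubes $\cC_0,\cC_1,\cC_2\subset[0,1]^d$ of side $1/3$ with disjoint interiors. Let $\Lambda_0$ and $\Lambda$ be nonzero infinitely differentiable functions, supported inside $\cC_0$ and $(0,1)^d$ respectively. We require $0\le\Lambda_0\le1$, $|\Lambda|\le1$ and $\int\Lambda=0$. For $l=1,2$, divide $\cC_l$ into $m_l^d$ equal cubic cells. Let $\Lambda_k$ be $\Lambda$ translated and dilated to cell $k$, with its height unchanged. For $c_0=\min(u,1-u)/2$, $\vartheta_0\in[-1,1]$ and signs $\eta_k,\eta_k'$, set $g\equiv1$ and
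\[
\mu=u+c_0\vartheta_0\Lambda_0+c_0\sum_{l=1}^2m_l^{-\beta}\sum_{k\subset\cC_l}\eta_k\Lambda_k,\qquad
f=1+c_0\sum_{l=1}^2m_l^{-\alpha}\sum_{k\subset\cC_l}\eta_k'\Lambda_k.
\]
The bumps have disjoint supports, so conditions 1 and 2 hold for large $L_0$. Define
\[
R_0=c_0\int\Lambda_0,\qquad
R_l=c_0^23^{-d}m_l^{-(\alpha+\beta)}\int\Lambda^2\quad(l=1,2),\qquad
M=\lceil25\log n\rceil.
\]
Let $m_1$ be the largest integer with $R_1\ge4Mh$, and $m_2$ the smallest with $R_2\le c_1b$. Then $R_1\asymp Mh\to0$ and $R_2\asymp b$.

Under $\Pi_0$, draw three independent variables $\vartheta_0,\vartheta_1,\xi$. The first two have densities on $[-1,1]$ proportional to $(1-\vartheta^2)^{\lceil s\rceil+2}$ and $(1-\vartheta^2)^M$, and $\xi$ is a uniform sign. Given these, draw the pairs $(\eta_k,\eta_k')$ independently with uniform marginals. The product $\eta_k\eta_k'$ has conditional mean $\vartheta_1/2$ in $\cC_1$ and equals $\xi$ in $\cC_2$. If $\bar\eta$ is the average of $\eta_k\eta_k'$ over $\cC_1$, then
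\[
Q=u+R_0\vartheta_0+R_1\bar\eta+R_2\xi.
\]
Define $\Pi_1$ by multiplying the joint law of all these latent variables by
\[
1+\delta\,\xi\,\phi(X/h),\qquad X\coloneqq R_0\vartheta_0+R_1\vartheta_1/2,\qquad\delta\coloneqq h^{s+1}/b\le1.
\]
This factor is nonnegative and has mean one.

\paragraph{Step 2: smoothness and separation.}
The density $\pi$ of $R_0\vartheta_0$ under $\Pi_0$ has $\lceil s\rceil+1$ bounded continuous derivatives on the real line. Thus $p_0$, a mixture of translates of $\pi$, is $s$-smooth. From now on, expectations are under $\Pi_0$. Conditioning on $(\vartheta_1,\bar\eta,\xi)$ gives
\[
(p_1-p_0)(u+y)=\frac\delta2\{G(y-R_2)-G(y+R_2)\},
\]
where
\[
G(y)\coloneqq\E\bigg[\pi(y-R_1\bar\eta)\,\phi\bigg\{\frac{y-R_1(\bar\eta-\vartheta_1/2)}h\bigg\}\bigg].
\]
We have $\|G^{(j)}\|_\infty\le Ch^{-j}$ for $j\le\lceil s\rceil+1$. Hence, for $j\le\lceil s\rceil$,
\[
\|(p_1-p_0)^{(j)}\|_\infty\le C\delta R_2h^{-j-1}\le Ch^{s-j}.
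\]
Treating increments smaller and larger than $h$ separately bounds the H\"older constant of $p_1-p_0$. So $\Pi_0,\Pi_1\in\cP$ for large $L_0$.

Next, the assumption on $h$ gives
\[
h^{-1}\E|R_1(\bar\eta-\vartheta_1/2)|\le CMm_1^{-d/2}\le CM(Mh)^{1/(2a)}\le CM^{-1/a}\to0.
\]
Therefore $hG'(y)=\pi(0)\phi'(y/h)+o(1)\ge c$, uniformly for $|y|\le R_2\le c_1h$. It follows that $|p_1(u)-p_0(u)|\ge c\delta R_2/h\ge ch^s$.

\paragraph{Step 3: the likelihood.}
Let $\cD$ be the data of a unit with $t$ trials. Let $\cG$ record all the $Z_j$ and the cell, if any, that contains each $W_j$. Since $\int\Lambda=0$, $\cG$ is independent of the latent variables. Write $n_k$ and $n_k'$ for the numbers of reference and target observations in cell $k$.

For two laws $\mathsf P_\pm$ with average $\overline{\mathsf P}$, write $d\mathsf P_\pm=(1\pm\lambda)d\overline{\mathsf P}$. Then $|\lambda|\le1$ and
\begin{equation}\label{eq:hell}
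\int\lambda^2d\overline{\mathsf P}\le\mathsf H^2(\mathsf P_+,\mathsf P_-)\coloneqq\int\big(\sqrt{d\mathsf P_+}-\sqrt{d\mathsf P_-}\big)^2.
\end{equation}
Given $\cG$, define $\lambda_k$ in this way from the laws of the outcomes in cell $k$ under $\eta_k=\pm1$. Define $\lambda_k'$ from the laws of the target covariates in that cell under $\eta_k'=\pm1$. Let $\overline\E$ denote expectation under the product of the two average laws. Since $\mathsf H^2$ is subadditive over independent observations, for $k\subset\cC_l$,
\begin{equation}\label{eq:cell}
\overline\E(\lambda_k\lambda_k')^2\le C\min(1,n_km_l^{-2\beta})\min(1,n_k'm_l^{-2\alpha}).
\end{equation}
After averaging over the signs, the likelihood of $(\vartheta_0,\vartheta_1,\xi)$ is proportional to
\[
\prod_{j=1}^t\bigg\{1+\vartheta_0\frac{c_0\Lambda_0(Z_j)(Y_j-u)}{u(1-u)}\bigg\}
\prod_{k\subset\cC_1}\Big(1+\vartheta_1\frac{\lambda_k\lambda_k'}2\Big)
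\prod_{k\subset\cC_2}(1+\xi\lambda_k\lambda_k').
\]
The three variables are thus independent given $\cD$, and Lemma~\ref{lem:contour} applies to the posteriors of $\vartheta_0$ and $\vartheta_1$. Put $\Xi=\E(\xi\mid\cD)$ and $\Gamma=\E\{\phi(X/h)\mid\cD\}$. The likelihood ratio of the two hypotheses is $1+\delta\Xi\Gamma$. Given $\cG$, the variables $\Xi$ and $\Gamma$ depend on independent parts of the data. Hence
\begin{equation}\label{eq:factor}
\chi_t^2=\delta^2\,\E\big\{\E(\Xi^2\mid\cG)\,\E(\Gamma^2\mid\cG)\big\}.
\end{equation}

\paragraph{Step 4: information about the hidden sign.}
Apply \eqref{eq:hell} to the laws of the data in $\cC_2$ under $\xi=\pm1$, given $\cG$. The corresponding $\lambda$ is $\Xi$. Subadditivity and the inequality $(\sqrt{1+y}-\sqrt{1-y})^2\le2y^2$ give $\E(\Xi^2\mid\cG)\le2\sum_{k\subset\cC_2}\overline\E(\lambda_k\lambda_k')^2$. The counts $n_k$ and $n_k'$ are independent, with means at most $tm_2^{-d}$. By \eqref{eq:cell} and $|\Xi|\le1$,
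\begin{equation}\label{eq:Xi}
\E\Xi^2\le C\min\big\{1,\ tm_2^{-2\max(\alpha,\beta)},\ t^2m_2^{-2(\alpha+\beta)-d}\big\}\le\frac{Cb^2}{V(b,t)}.
\end{equation}

\paragraph{Step 5: attenuation by sampling noise.}
Apply Lemma~\ref{lem:contour} to the posterior of $\vartheta_0$, holding $\vartheta_1$ fixed. Here $A=R_0/h$ and $I\le C_1t$ for a constant $C_1$. Averaging over $\vartheta_1$ and using Jensen's inequality gives
\begin{align*}
\E(\Gamma^2\mid\cG)&\le e^{4C_1y^2t}\,\E\exp\big\{-2Ay(1-\vartheta_0^2)-\sqrt{2|X|/h}\big\}\\
&\le e^{4C_1y^2t}\big(Che^{-Ay}+e^{-c/\sqrt h}\big).
\end{align*}
For the second line, we used that $X$ has a bounded density when treating $|\vartheta_0|\le1/2$, and that $|X|\ge R_0/4$ when $|\vartheta_0|>1/2$. Choose $y=\min\{A/(8C_1t),\,2A^{-1}\log n\}$, so that $4C_1y^2t\le Ay/2\le\log n$. Since $h^{-1/2}\ge(\log n)^{3/2}$,
\[
\E(\Gamma^2\mid\cG)\le Che^{-c/(th^2)}+C/n.
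\]
With \eqref{eq:factor} and \eqref{eq:Xi}, this proves \eqref{eq:chi} when the indicator equals one.

\paragraph{Step 6: attenuation by rough confounding.}
Suppose that $t^2h^{2+1/a}(\log n)^{1+1/a}\le c$. Put $\ell_k=\lambda_k\lambda_k'/2$ for $k\subset\cC_1$. Given $(\vartheta_1,\cG)$, the cells are independent, and the density of each relative to its average law is at most $3/2$. Using $e^{\ell_k^2}\le1+2\ell_k^2$ and \eqref{eq:cell},
\[
\E\big(e^{\sum_k\ell_k^2}\mid\vartheta_1,\cG\big)\le\prod_{k\subset\cC_1}\big\{1+Cn_kn_k'm_1^{-2(\alpha+\beta)}\big\}.
\]
For any set $S$ of distinct cells, the multinomial moment formula gives $\E\prod_{k\in S}n_kn_k'\le(tm_1^{-d})^{2|S|}$. Expanding the product, we find for small enough $c$ that
\[
\E\big(e^{\sum_k\ell_k^2}\mid\vartheta_1\big)\le\exp\big\{Ct^2m_1^{-2(\alpha+\beta)-d}\big\}\le\exp\big\{Ct^2(Mh)^{2+1/a}\big\}\le e^M.
\]
Now apply Lemma~\ref{lem:contour} to the posterior of $\vartheta_1$, with $A=R_1/(2h)\ge2M$ and $y=1/10$. The last display gives $\E(e^I\mid\vartheta_1)\le e^{3M}$. Comparing the prior density on $|\vartheta_1|>1/2$ and on $|\vartheta_1|\le1/4$ gives $\mathbb P(|\vartheta_1|>1/2)\le2(4/5)^M\le2e^{-M/5}$. By Jensen's inequality,
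\[
\E\Gamma^2\le\E\big\{e^{I/25}e^{-A(1-\vartheta_1^2)/5}\big\}\le e^{3M/25}\cdot3e^{-M/5}\le3/n^2.
\]
As $\chi_t^2\le\E\Gamma^2$, this completes the proof of \eqref{eq:chi}.

Finally, the chi-squared divergence of the full data is at most $\exp(\sum_i\chi^2_{t_i})-1$. If this is at most $C$, every test has an error probability of at least $e^{-C}/4$ \citep[Theorem 2.2]{tsybakov2009}. The separation in Step 2 then gives $\cR\gtrsim h^s$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write the four terms, in order, as $h_1^s,\ldots,h_4^s$. Then $h_l=n^{-\nu_l+o(1)}$, where
\[
\nu_1=\frac1{2s+1},\qquad\nu_2=\frac{1+2\kappa}D,\qquad\nu_3=\frac\kappa2,\qquad\nu_4=\frac{2a\kappa}{2a+1}.
\]

\emph{Lower bound.} We apply Proposition~\ref{prop:lower} four times. For $h=b=h_1$, use $V(b,t)\ge b^2$. For $h=h_2$ and $b=h^{s+1}$, use $V(b,t)\ge b^{-1/a}/t^2$. For $h=b=c'h_3$ with $c'$ small, the exponential factor in \eqref{eq:chi} is at most $1/n$. For $h=b=c'h_4$ with $c'$ small, the indicator vanishes. In each case, $\chi^2_{t_i}\le C/n$ for all $i$.

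\emph{Upper bound.} Let $\cI$ contain all units. Summing geometric series gives
\[
\sum_{r=1}^T\frac{V(b_{j_0+r},t)^{1/2}}h\lesssim\rho+\sqrt x+\frac{2^{dT'/2}h^{-(s+1)/(2a)}}{th}.
\]
Enlarge the constant in $\cA$ to absorb $1+\rho+\sqrt x$. Proposition~\ref{prop:upper} then yields
\begin{equation}\label{eq:master}
\frac{\E|\widehat p(u)-p(u)|}{h^s}\lesssim1+2^{-(\alpha+\beta)T'}e^{C\sqrt{\rho J}}
+\cA\,2^{dT'/2}\bigg\{\Big(\frac{h_1}h\Big)^{s+1/2}+\Big(\frac{h_2}h\Big)^{D/2}\bigg\}.
\end{equation}

Suppose first that $\min(\nu_1,\nu_2)\le\nu_3$ and $\min(\nu_1,\nu_2)<\nu_4$. Take $h=\max(h_1,h_2)$, $\rho\asymp1/J$ and $T'=0$. Then $x\lesssim1$ and $v$ is polynomially small in $n$. Hence $\cA\lesssim1$, and \eqref{eq:master} is bounded.

Suppose next that $\min(\nu_3,\nu_4)<\min(\nu_1,\nu_2)$. Take $h=H\max(h_3,h_4)$ for a constant $H$ to be chosen. For large $n$, we have $J\asymp\log n$, and the expression in braces is at most $e^{-c_2J}$. The constants in both statements do not depend on $H$. Take $T'=\lfloor\epsilon J\rfloor$, with $\epsilon\in(0,1)$ so small that $2^{dT'/2}\le e^{c_2J/2}$. For a small $\epsilon'>0$, choose $j_0$ with $\epsilon'J\le\rho\le2^{\alpha+\beta}\epsilon'J$. The definitions of $h_3$ and $h_4$ give
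\[
x\le CH^{-2}J,\qquad v\le CH^{-2-1/a}(\epsilon')^{-1/a}J.
\]
Choose $H$ large enough that $x,v\le\epsilon'J$. Then $\cA$ and $e^{C\sqrt{\rho J}}$ are at most $\exp\{C(\epsilon')^{1/3}J\}$, with $C$ independent of $\epsilon'$ and $H$. For $\epsilon'$ small relative to $\epsilon$ and $c_2$, \eqref{eq:master} is again bounded.

The only remaining case is $\min(\nu_1,\nu_2)=\nu_4\le\nu_3$, which requires $a\le1/2$. If $\nu_4=\nu_1$, then $1+2\kappa=(2s+3+1/a)\nu_1<D\nu_1$. This gives $\nu_2<\nu_4$, a contradiction. Thus $\nu_4=\nu_2$, which is equivalent to $\kappa=\kappa_0$. Take $h=Hh_2$ with $H$ large. Every unit then has $\sigma(t_i)\le h$, and
\[
h^{2s+1}N(h)\gtrsim\min(nh^{2s+1},\,nt^2h^D).
\]
Hence $h_*\lesssim h_2$. The last assertion follows from Theorem~\ref{thm:het}, whose proof does not use the present theorem.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:oracle}}

\begin{proof}
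If $t\gtrsim n^{\kappa_1}$, discard trials so that $t_i\asymp n^{\kappa_1}$. Note that $\kappa_1>\{1+1/(2a)\}/(2s+1)>\kappa_0$. At $\kappa=\kappa_1$, we have $\nu_2,\nu_3,\nu_4\ge\nu_1$, so Theorem~\ref{thm:main} gives the oracle rate.

Conversely, suppose that $t/n^{\kappa_1}\to0$ along a subsequence. Fix any $H>0$, and let $h=Hn^{-1/(2s+1)}$. If $\kappa_1=2/(2s+1)$, then $th^2\to0$, and we take $b=h$. Otherwise $nt^2h^D\to0$, and we take $b=h^{s+1}$. In both cases \eqref{eq:chi} gives $\sum_i\chi^2_{t_i}\le C+o(1)$, with $C$ independent of $H$. Thus $\cR\ge cH^sn^{-s/(2s+1)}$ eventually along the subsequence. Since $H$ is arbitrary, the oracle rate fails.

For the last statement, suppose that $a\ge(s+1)/2$. Then $\nu_4>\nu_3$ and $D\le2s+5$, so
\[
\nu_2\ge\frac{(2s+1)\nu_1+4\nu_3}{2s+5}.
\]
Hence $\nu_2\ge\nu_1$ if $\nu_1\le\nu_3$, and $\nu_2>\nu_3$ otherwise. The rate therefore reduces to \eqref{eq:binomial}. If $a<(s+1)/2$, take $\kappa=2/(2s+1)<\kappa_1$. Then \eqref{eq:binomial} has the oracle order and $\cR$ does not.
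\end{proof}

\subsection{Proof of Theorem~\ref{thm:het}}

\begin{proof}
\emph{Upper bound.} Since $\cR\le L$, we may assume that the set defining $h_*$ is nonempty. As $V(h,t)\ge h^2$, we have $N(h)\le|\{i:\sigma(t_i)\le h\}|\le n$. In particular, $h_*\ge n^{-1/(2s+1)}$. Choose $\bar h\le2h_*$ with $\bar h^{2s+1}N(\bar h)\ge1$, and let $h=\bar h\log n$. If $h>h_0$, the bound again follows from $\cR\le L$.

Otherwise take $\cI=\{i:\sigma(t_i)\le\bar h\}$, $\rho\asymp1/J$ and $T'=0$. We have $J\le\log n$, $x\le1$ and $v\lesssim J^{1/a}(\log n)^{-2-1/a}\le J^{-2}$. Thus $\cA\lesssim1$, and the bias is at most $Ch^s$. Each $b=b_{j_0+r}$ with $1\le r\le T$ lies in $[\bar h^{s+1},h]$, and
\[
\sum_{i\in\cI}\frac{h^2}{V(b,t_i)}\ge\frac{N(\bar h)}3.
\]
For $b\le\bar h$, this follows from the definition of $N$. For $b>\bar h$, it follows from $V(b,t_i)\le3b^2\le3h^2$ and $|\cI|\ge N(\bar h)$. Proposition~\ref{prop:upper} now gives
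\[
\cR\lesssim h^s+\frac J{\{hN(\bar h)\}^{1/2}}\le\bar h^s\big\{(\log n)^s+(\log n)^{1/2}\big\}.
\]

\emph{Lower bound.} Now let $\bar h=h_*/2$, so that $\bar h^{2s+1}N(\bar h)<1$. Let $\bar b$ attain the minimum in $N(\bar h)$. Apply Proposition~\ref{prop:lower} with
\[
h=\bar h(\log n)^{-(2a+3)},\qquad b=\min(\bar b,h)\in[h^{s+1},h].
\]
The ratio $V(b,t)/b^2$ is nonincreasing in $b$, and $b/\bar b\ge h/\bar h$. Hence $V(b,t)\ge(h/\bar h)^2V(\bar b,t)$, and
\[
\sum_{i:\,\sigma(t_i)\le\bar h}\frac{h^{2s+3}}{V(b,t_i)}\le h^{2s+1}N(\bar h)<1.
\]
Every other unit satisfies $t_i\bar h^2<1$ or $t_i^2\bar h^{2+1/a}<1$. In the first case, the exponential factor in \eqref{eq:chi} is at most $1/n$, and $h^{2s+3}/V(b,t_i)\le h$. In the second case, the indicator vanishes for large $n$. Therefore $\sum_i\chi^2_{t_i}\le C$, and $\cR\gtrsim h^s$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:two}}

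\begin{proof}
Here $a=1$ and $D=10$, so the first claim is Theorem~\ref{thm:main} with $\kappa=2/5$. For the second, note that $V(b,t)\asymp b^2+1/(bt^2)$ for $b\le1$. Let $h=Hn^{-1/5}$ with $H\ge1$ fixed, so that $\sigma(t_i)\le h$ for all $i$. For $n^{-2/5}\le b\le h$, every unit has $V(b,t_i)\lesssim h^2$. For $h^3\le b\le n^{-2/5}$, each enlarged unit has $V(b,t_i)\lesssim n^{-4/5}$, and hence $h^2/V(b,t_i)\gtrsim n^{2/5}$. Thus $N(h)\ge cn$, with $c$ independent of $H$. Taking $H$ large gives $h_*\lesssim n^{-1/5}$, and Theorem~\ref{thm:het} applies.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:effects}}

\begin{proof}
It suffices to verify the two propositions. For the upper bound, estimate the density of $(1+\tau_i)/2\in[0,1]$ at $(1+u)/2$, and divide by two. Append the coordinate $\int\mu'f$, observed through $Y'$, to $\theta_3$. Replace $\Delta_0$ by $(1+\int\mu'f-\Delta_0)/2$, and $\Delta_r$ by $-\Delta_r/2$ for $r\ge1$. Then \eqref{eq:approx} holds with $(1+\tau_i)/2$ in place of $Q$. The new coordinate adds at most $C\sqrt{q/t}$ to \eqref{eq:level} for $r=0$, so \eqref{eq:K4} and the rest of the proof are unchanged.

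For the lower bound, center the construction of Proposition~\ref{prop:lower} at $(1-u)/2$. Let the $Y'_{ij}$ be Bernoulli with mean $(1+u)/2$, independently of everything else. They do not change the divergences. Since $\tau_i=(1+u)/2-Q_i$, its density at $u$ equals the density of $Q_i$ at $(1-u)/2$.
\end{proof}

\end{document}
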